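# Sharp Limits of Convex Regularization in Sparse Stochastic Predictive Control of Orthogonal Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how much sparsity a convex regularizer can produce in stochastic predictive control over a Bernoulli erasure channel. The plant has an orthogonal system matrix, one input and isotropic Gaussian noise. The controller is the program of Mishra, Chatterjee and Quevedo, with fixed horizons and weights, without drift constraints, and with a regularizer of the designer's choice. If a fraction $\delta$ of the time slots is used and the input bound is large enough, a non-convex regularizer attains the optimal order $1/\delta$ of the time-averaged mean square state. Under a Diophantine condition on the eigenvalues, every convex regularizer loses at least a factor $\log(1/\delta)$. For suitable horizons and terminal weight, we construct one that loses no more. We then consider convex regularizers that are sums over time, such as the $\ell_1/\ell_\infty$ norm. We assume here that the whole plan is executed, the state weights are scalar, and the controller is silent at the origin. For almost all eigenfrequencies, the best exponent of $1/\delta$ is then exactly $(n+4)/(n+2)$, where $n$ is the number of rationally independent frequencies.

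## 1 Introduction

When several control loops share a wireless channel, each slot that one controller leaves empty becomes available to the others. An undamped noisy plant cannot be left alone for long, because its variance grows with time. The designer must therefore trade channel use against the size of the state, while allowing for lost packets and bounded actuators.

In predictive control this trade is commonly made by adding a convex penalty to the cost [3], [4]; see [9] for a recent survey of sparsity in control. Mishra, Chatterjee and Quevedo [1], building on [2], brought this approach to stochastic systems. They optimize over policies affine in past dropouts and saturated disturbances, and penalize the policy parameters by an $\ell_1/\ell_\infty$ norm. In their experiments roughly 7–19% of the computed controls vanish. They do not quantify what greater sparsity would cost, or whether another regularizer would do better.

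There are reasons to hope that convexity costs nothing. In continuous time, $L^1$ and $L^0$ optimal controls coincide under suitable conditions, for both deterministic [5] and stochastic [6] systems. Event-based control provides the comparison. For a noisy integrator, impulses at rate $\delta$ give a variance of order $1/\delta$ [7], and recent rollout methods treat the non-convex penalty directly and improve on periodic control [8].

For orthogonal single-input plants with isotropic Gaussian noise, and for the program of [1] without drift constraints, we prove the following.

- **Convexity costs a logarithm.** Under a Diophantine condition, every convex regularizer gives a mean square of order at least $\delta^{-1}\log(1/\delta)$. This holds for any fixed horizons and weights.
- **The logarithm is sharp.** With suitable horizons, a large terminal weight and enough control authority, an explicit convex regularizer attains this order. The construction uses the dropout feedback of [1].
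- **Separable regularizers have an exact exponent.** Under Assumption 1 below, and for almost all eigenfrequencies, their best exponent is $(n+4)/(n+2)$. The regularizer of [1] attains it with horizon one. Within this class, no fixed horizon, feedback term or buffer improves it.

We have not found either rate in the literature. Borrowed techniques are credited where they appear.

The plant is described in §2, the policies in §3 and the optimization problem in §4. The non-convex benchmark is in §5. General and separable convex regularizers are treated in §6 and §7. Examples follow in §8 and open questions in §9. All proofs are collected in Appendix A.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $s_\pm=\max(\pm s,0)$. For non-negative random variables we put
$$\overline{\mathbb E}f_t=\limsup_{k\to\infty}\frac1k\sum_{t<k}\mathbb Ef_t,$$
and we define $\overline{\mathbb P}$ likewise. Both are subadditive and invariant under time shifts. The positive constants $c,C$ may change from line to line.

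## 2 Plant Model and Network Architecture

Consider
$$x_{t+1}=Ax_t+Bu_t^a+w_t, \tag{1}$$
with a given initial state, where

- (1-a) $A\in\mathbb R^{d\times d}$ is orthogonal, $B\in\mathbb R^d$ is a unit vector, and $(A,B)$ is controllable;
- (1-b) the applied input satisfies $|u^a_t|\le U$;
- (1-c) the arrival indicators $\nu_t$ are i.i.d. Bernoulli with mean $p\in(0,1)$;
- (1-d) the $w_t$ are i.i.d. $\mathcal N(0,I)$ and independent of $(\nu_t)$;
- (1-e) the controller observes the state and the past $\nu_t$.

The normalizations of $|B|$ and of the noise variance only fix the units.

Let $G$ be the closure of the set of powers of $A$. It is a compact abelian Lie group, and we denote its dimension by $n$. If the eigenvalues of $A$ are $e^{2\pi i\omega_j}$, then $n+1$ is the dimension of the rational span of $1,\omega_1,\dots,\omega_d$. Let $T(s)$ be the least $T$ such that every element of $G$ is within $s$ of one of $I,A,\dots,A^{T-1}$.

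**Definition.** A number $\tau\ge0$ is a *filling exponent* of $A$ if $T(s)\le Cs^{-\tau}$ for $0<s\le1$. We call $A$ *typical* if every $\tau>n$ is a filling exponent.

**Remark 1.** If $n=0$, then $G$ is finite and $0$ is a filling exponent. Otherwise some power of $A$ generates a dense subgroup of an $n$-torus and acts on it as a translation by a vector $\omega$. The quantitative Kronecker theorem [10, Ch. V] shows that $\tau$ is a filling exponent whenever $\operatorname{dist}(\langle k,\omega\rangle,\mathbb Z)\ge c|k|^{-\tau}$ for all nonzero $k\in\mathbb Z^n$. By the Borel–Cantelli lemma, $A$ is typical for almost every $\omega$.

## 3 Control Policies and Transmission Protocols

We use the policies of [1]. Fix a horizon $N$ and a recalculation interval $N_r\le N$. At $t=0,N_r,2N_r,\dots$ the controller chooses
$$u_{t+\ell}=\eta_\ell+\sum_{i<\ell}\big(\langle\theta_{\ell,i},\mathfrak e(w_{t+i})\rangle+\lambda_{\ell,i}\nu_{t+i}\big),\qquad 0\le\ell<N. \tag{2}$$
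The map $\mathfrak e$ applies a bounded, odd, continuous, nonzero function to each coordinate.

The coefficients in (2) form the *row* $F_\ell$, and $F=(F_0,\dots,F_{N-1})$ is the *plan*. A row is *admissible* if $|u_{t+\ell}|\le U$ for all dropouts and disturbances. The admissible rows form a compact convex set containing $0$.

The first $N_r$ rows are executed under one of two protocols.

- **(TP1)** The actuator applies $u_{t+\ell}$ if the packet arrives, and zero otherwise.
- **(TP2)** The same rule is used, except that a lost value is replaced by the buffered offset $\eta_\ell$ if some packet has arrived since time $t$.

As in [1], the prediction takes $u^a_{t+\ell}=u_{t+\ell}$ for the unexecuted rows $\ell\ge N_r$.

## 4 Regularized Predictive Control

Given $Q,Q_f\succeq0$ and $R>0$, let
$$J(x,F)=\mathbb E_x\Big[\sum_{k<N}\big(\langle x_k,Qx_k\rangle+R(u^a_k)^2\big)+\langle x_N,Q_fx_N\rangle\Big].$$
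A *regularizer* is a lower semicontinuous function $\Phi$ from plans to $[0,\infty]$ with $\Phi(0)=0$. At each recalculation time the controller solves
$$\underset{F\text{ admissible}}{\text{minimize}}\quad J(x_t,F)+\Phi(F), \tag{3}$$
breaking ties by a fixed Borel rule. We call $\Phi$ *separable* if $\Phi(F)=\sum_\ell\Phi_\ell(F_\ell)$ with $\Phi_\ell(0)=0$. The choice $\Phi(F)=\mu\sum_\ell\|F_\ell\|_\infty$ gives the programs of [1, Theorems 1 and 2].

A time slot is *used* if its row is nonzero. The duty cycle and the mean square of the closed loop are
$$\mathsf D=\overline{\mathbb P}(\text{slot }t\text{ is used}),\qquad \mathsf M=\overline{\mathbb E}|x_t|^2 .$$
Throughout, $\delta\in(0,1]$, and the regularizer may be tuned to $\delta$, $p$ and $U$. Constants may depend on the plant, horizons, weights and $\mathfrak e$. They never depend on $\Phi$, $U$, $\delta$ or $x_0$. They depend on $p$ only in Theorems 2 and 3.

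Put $a_\ell=A^{-\ell-1}B$, $a=a_0$, $\bar A=A^{N_r}$ and $X_k=x_{kN_r}$. Then $(X_k)$ is a Markov chain satisfying
$$X_{k+1}=\bar A(X_k+v_k+\xi_k),\qquad v_k=\sum_{\ell<N_r}u^a_{kN_r+\ell}\,a_\ell, \tag{4}$$
where the $\xi_k$ are i.i.d. $\mathcal N(0,N_rI)$. The *silent set* $Z$ consists of the states at which the first $N_r$ rows of the solution vanish. Block $k$ is *silent* if $X_k\in Z$, and *active* otherwise.

**Remark 2.** Our lower bounds on $\mathsf M$ also bound $\sup_t\mathbb E|x_t|^2$, the quantity considered in [1]. Our upper bounds concern the time average. The drift constraints that [1, §8] adds to (3) switch discontinuously with the state and are not covered here.

## 5 A Non-convex Benchmark

Let $N=N_r=1$ and $Q_f=q_fI$ with $q_f>0$, and put $\gamma=q_f/(q_f+R)$. Up to terms free of $u$, the cost is
$$J=p\big(2q_f\langle a,x\rangle u+(q_f+R)u^2\big).$$
The regularizers $\mu|u|$ and $\mu\mathbf 1\{u\ne0\}$ therefore give, respectively,
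$$u=-\operatorname{sgn}\langle a,x\rangle\,\min\{U,\gamma(|\langle a,x\rangle|-b)_+\}, \tag{5}$$
$$u=-\operatorname{sgn}\langle a,x\rangle\,\min\{U,\gamma|\langle a,x\rangle|\}\,\mathbf 1\{|\langle a,x\rangle|>b\}. \tag{6}$$
In both cases every threshold $b>0$ corresponds to some $\mu>0$.

The following elementary benchmark is in the spirit of [7].

**Theorem 1.**

*(i) For every regularizer, all horizons and either protocol, $\mathsf D\le\delta$ implies*
$$\mathsf M\ge c\Big(\frac1{p\delta}+\frac1{(pU\delta)^2}\Big).$$

*(ii) For all $p,U,\delta$, the law (6) with a suitable $b$ satisfies $\mathsf D\le\delta$ and the reverse inequality with a constant $C$.*

## 6 General Convex Regularizers

Theorem 1 gives the order $1/\delta$ when $U$ is large. No convex regularizer reaches it.

**Theorem 2.** *Suppose that $A$ has a finite filling exponent. Fix $p$, any horizons $N\ge N_r$, any weights and either protocol. For every convex regularizer and every $U$,*
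$$\mathsf D\le\delta\quad\Longrightarrow\quad\mathsf M\ge c\,\delta^{-1}\log(2/\delta).$$

**Theorem 3.** *Fix $p$, $Q$ and $R$. Use (TP1) with $N_r=2d$, $N=3d$ and $Q_f=q_fI$, where $q_f$ is a sufficiently large constant. There is $C$ such that, for every $\delta$ and every $U\ge C\sqrt{\delta^{-1}\log(2/\delta)}$, some convex regularizer gives*
$$\mathsf D\le\delta,\qquad\mathsf M\le C\,\delta^{-1}\log(2/\delta).$$

**Remark 3.** The solution of a convex program (3) is Lipschitz in the state, so it reacts weakly when the state has just left $Z$. The controller of Theorem 3 first pushes such a state *outward*. After logarithmically many steps the state is far enough from $Z$ to be reset to the origin.

The unexecuted rows use dropout feedback to cancel these moves in the prediction, and this makes the moves compatible with convexity. The regularizer is not separable. Its purpose is to show that convexity alone implies nothing stronger than Theorem 2.

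## 7 Separable Convex Regularizers

**Assumption 1.** The horizons satisfy $N=N_r$. The weights are $Q=qI$ and $Q_f=q_fI$ with $q\ge0$ and $q_f>0$. The regularizer is convex and separable, and $0\in Z$.

Under this assumption, outward pushes are impossible in mean square. The next lemma is a version of the firm nonexpansiveness of proximal maps [12] for a whole feedback plan.

**Lemma 1.** *Under Assumption 1 and either protocol, $Z$ is closed and convex. For all $x\in\mathbb R^d$ and $z\in Z$, the displacement $v$ produced at $x$ satisfies*
$$\mathbb E|x+v-z|^2\le|x-z|^2-\tfrac1N\mathbb E|v|^2 .$$

**Theorem 4.** *Let Assumption 1 hold, and let $\tau$ be a filling exponent of $A$. Under either protocol, $\mathsf D\le\delta$ implies*
$$\mathsf M\ge c\Big(\frac1{p\,\delta^{(\tau+4)/(\tau+2)}}+\frac1{(pU\delta)^2}\Big).$$

**Theorem 5.** *Let $A$ be typical and $\varepsilon>0$. For all $p,U,\delta$, the law (5) with a suitable $b$ satisfies $\mathsf D\le\delta$ and*
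$$\mathsf M\le C_\varepsilon\Big(\frac1{p\,\delta^{(n+4)/(n+2)}}+\frac1{(pU\delta)^2}\Big)^{1+\varepsilon}.$$

The law (5) satisfies Assumption 1. For typical $A$, the two theorems therefore match in all three parameters, up to an arbitrarily small power.

**Remark 4.** The condition $0\in Z$ can be dropped for the regularizer of [1]. That problem is invariant under changing the signs of $x$, $w$, $\eta$ and $\lambda$, so $Z$ is symmetric. The proof of Lemma 1 shows that $Z$ is convex without using $0\in Z$. Hence $Z$ contains $0$ or is empty. In the latter case $\mathsf D\ge1/N$, and Theorem 4 follows from Theorem 1(i).

**Remark 5.** The exponent has a heuristic explanation. Let $Z$ have size $b$, and suppose the free orbit of the state protrudes from it by $h$. Since the orbit is smooth and $Z$ is convex, a fraction about $(h/b)^{n/2}$ of the orbit lies outside $Z$. Noise changes the protrusion over about $h^2$ steps. A correction therefore arrives when $ph^2(h/b)^{n/2}\approx1$. The state spends a fraction $h/b$ of its time in this layer, so $\delta\approx(h/b)^{1+n/2}$. Eliminating $h$ gives $b^2\approx p^{-1}\delta^{-(n+4)/(n+2)}$.

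## 8 Examples

1. The system matrix in the experiments of [1] is orthogonal, with eigenvalues $-1$ and $\pm i$. Hence $n=\tau=0$. Under Assumption 1, $\mathsf M\ge c/(p\delta^2)$ however large $U$ is. The experiments themselves use other horizons and terminal weights, together with drift constraints.

2. For a planar rotation through $2\pi\omega$, the exponent under Assumption 1 is $2$ if $\omega$ is rational. It is $5/3$ for almost every $\omega$, including every quadratic irrational.

3. For a direct sum of $n$ rotations with typical independent frequencies, the exponents for $n=1,2,3,\dots$ are $5/3,\,3/2,\,7/5,\dots$. They decrease to the non-convex exponent $1$.

4. For fixed $p$ and $U$, Theorems 1, 4 and 5 all give the exponent $2$ as $\delta\to0$. The separation therefore concerns actuators that are strong relative to the noise. If $pU^2\ge1$ and $\delta=1/(pU^2)$, every controller satisfying Assumption 1 is worse than (6) by a factor of at least $c(pU^2)^{2/(\tau+2)}$.

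## 9 Epilogue

For typical orthogonal plants, fixed $p$ and sufficient control authority, the best mean square at duty cycle $\delta$ is as follows.

| Regularizers in (3) | Best order of $\mathsf M$ |
|---|---|
| Arbitrary | $\delta^{-1}$ |
| Convex | $\delta^{-1}\log(1/\delta)$ |
| Separable convex, under Assumption 1 | $\delta^{-(n+4)/(n+2)+o(1)}$ |

Each lower bound holds for any fixed horizons in its class, and each upper bound uses a particular choice. For separable regularizers with $N>N_r$ or general weights, we have proved only the logarithmic loss. Horizons that grow as $\delta\to0$, plants with a Schur stable part and anisotropic noise are also outside our results.

## Appendix A. Proofs

The noise forces $\mathsf M\ge1$. An active block contains a used slot, and a nonzero applied input requires an arrival in its block. Hence $\mathsf D\le\delta$ implies
$$\overline{\mathbb P}(X_k\notin Z)\le N_r\delta,\qquad\overline{\mathbb E}|X_k|^2\le N_r\mathsf M,\qquad\mathbb P(v_k\ne0\mid X_k)\le N_rp\,\mathbf 1\{X_k\notin Z\}. \tag{7}$$
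If $S\sim\mathcal N(0,tI)$ with $t\ge L$, the bound on the density of one coordinate gives
$$\mathbb P\big(|z+S|\le\sqrt L/4\big)\le1/4\qquad\text{for every }z. \tag{8}$$
Let $\bar G$ be the closure of the powers of $\bar A$, and put $S_k=\sum_{i<k}\bar A^{-i}\xi_i$.

**Lemma 2.**

*(i) Any $T(s)$ consecutive powers of $\bar A$ are $N_rs$-dense in $\bar G$.*

*(ii) If $|e|=1$ and $g$ maximizes $\langle e,gx\rangle$ over $\bar G$, then for all $g'\in\bar G$,*
$$\langle e,g'x\rangle\ge\langle e,gx\rangle-\|g'-g\|^2|x|.$$

*Proof.* (i) The map $g\mapsto g^{N_r}$ is $N_r$-Lipschitz from $G$ onto $\bar G$, and multiplication by $\bar A$ is an isometry of $\bar G$.

(ii) For $k=g^{-1}g'$ we have $k+k^{-1}-2I=-(k-I)^\top(k-I)$. Thus
$$\langle e,gkx\rangle+\langle e,gk^{-1}x\rangle\ge2\langle e,gx\rangle-\|k-I\|^2|x|.$$
The second term on the left is at most $\langle e,gx\rangle$. ∎

### A.1 Threshold laws and Theorem 1

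Define $|x|_G=\max_{g\in G}|\langle a,gx\rangle|$. By controllability, $c_0|x|\le|x|_G\le|x|$ for some $c_0>0$. For $0\le h\le b$ put
$$K_h=\{x:|x|_G\le b-h\}.$$
This set is convex and invariant under $A$, and $K_b=\{0\}$. Radial scaling gives
$$\operatorname{dist}(x,K_h)\le(|x|_G-b+h)_+/c_0. \tag{9}$$

**Lemma 3.** *Consider (5) with $1\le h\le b$, or (6) with $h=b\ge1$. For each integer $j\ge2$ there are constants $\Lambda_j,C_j$ such that*
$$ph\min(h,U)\ge\Lambda_jT\big(\sqrt{c_0h/(2b)}\big)\quad\Longrightarrow\quad\overline{\mathbb E}\operatorname{dist}(x_t,K_h)^{2j-2}\le C_jh^{2j-2}.$$

*Proof.* We work with $y_t=A^{-t}x_t$, which satisfies
$$y_{t+1}=y_t+\tilde v_t+\tilde\xi_t,\qquad \tilde v_t=\nu_tu_ta_t,\qquad \tilde\xi_t=S_{t+1}-S_t.$$
Note that $\langle a_t,y_t\rangle=\langle a,x_t\rangle$.

Let $z\in K_h$. If $\langle a_t,y_t\rangle>b$, both laws satisfy $\langle a_t,y_t-z\rangle\ge\max(h,|\tilde v_t|)$. The opposite sign is symmetric. Hence
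$$|y_t+\tilde v_t-z|^2\le|y_t-z|^2-h|\tilde v_t|.$$
Summing over time gives
$$|y_t-z|^2+h\sum_{i<t}|\tilde v_i|\le|y_0-z|^2+W_t, \tag{10}$$
where $W_t=\sum_{i<t}\big(2\langle y_i+\tilde v_i-z,\tilde\xi_i\rangle+|\tilde\xi_i|^2\big)$ has mean $dt$.

Put $t_0=\lceil h^2\rceil$ and $m=\max_{t\le t_0}\|y_t-z\|_{L^{2j}}$. Burkholder's inequality gives $\|W_t\|_{L^j}\le C(hm+h^2)$ for $t\le t_0$. Then (10) gives $m\le C(h+|y_0-z|)$, so
$$\|W_{t_0}\|_{L^j}\le Ch(h+|y_0-z|). \tag{11}$$
Neither (10) nor (11) uses the hypothesis involving $\Lambda_j$.

Take $z$ to be the projection of $y_0$ onto $K_h$. Let $r_0,r_1$ be the distances of $y_0,y_{t_0}$ from $K_h$, divided by $h$. For a constant $\Lambda'$, put $\Xi=\min(\Lambda',h^{-1}\sum_{i<t_0}|\tilde v_i|)$. By (10),
$$r_1^2\le r_0^2+W_{t_0}/h^2-\Xi.$$
Expanding the $j$th power and using (11), we obtain
$$\mathbb Er_1^{2j}\le r_0^{2j}+jr_0^{2j-2}(C'-\mathbb E\Xi)+C(1+r_0)^{2j-3}, \tag{12}$$
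where $C'$ does not depend on $\Lambda'$. Set $\Lambda'=2C'+2$.

We claim that $\mathbb P(\Xi=\Lambda')\ge1/2$ once $r_0$ exceeds a constant. By (9), the excess $E=|y_0|_G-b$ is at least $(c_0r_0-1)h$. Write $T=T(\sqrt{c_0h/(2b)})$. By Lemma 2, any $T$ consecutive times include one at which
$$|\langle a_t,y_0\rangle|\ge(b+E)\Big(1-\frac h{2b}\Big)\ge b+\frac{E-h}2 .$$
There are at least $h^2/(2T)$ such times before $t_0$, and they depend only on $y_0$.

If $\Lambda_j\ge32$, Chebyshev's inequality shows that at least $\Lambda_jh/(4\min(h,U))$ of these times have $\nu_t=1$, with probability at least $3/4$. Also $\max_{t\le t_0}|S_t|\le Ch$ with probability at least $3/4$. Suppose both events occur and $\Xi<\Lambda'$. For large $r_0$ we then have $|\langle a_t,y_t\rangle|\ge b+h$ at all these times, so $|u_t|\ge\gamma\min(h,U)$. Thus $\sum|\tilde v_i|\ge\gamma\Lambda_jh/4$, which is a contradiction if $\Lambda_j\ge4\Lambda'/\gamma$. This proves the claim.

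Now (12) gives $\mathbb Er_1^{2j}\le r_0^{2j}-r_0^{2j-2}+C$ for every initial state. Apply this at every starting time and sum. ∎

**Proof of Theorem 1.** (i) As in (7), $\overline{\mathbb P}(u_t^a\ne0)\le\vartheta:=N_r^2p\delta$. The state $x_{t+L}$ is the sum of $A^Lx_t$, an $\mathcal N(0,LI)$ vector independent of $x_t$, and the contribution of $L$ inputs. The last term exceeds $\sqrt L/8$ in norm with $\overline{\mathbb P}$-probability at most
$$\vartheta L\min(1,8U/\sqrt L).$$
This is at most $1/4$ if $L\le\max\{(4\vartheta)^{-1},(32\vartheta U)^{-2}\}$. For every such positive integer $L$, (8) gives $\mathsf M\ge L/128$. Together with $\mathsf M\ge1$, this proves (i).

(ii) Take $b=C_1\big((p\delta)^{-1/2}+(pU\delta)^{-1}\big)$ with $C_1\ge1$. Then $pb\min(b,U)\ge C_1/\delta$. Taking expectations in (10) with $h=b$ and $z=0$ gives
$$\gamma pb\min(b,U)\,\mathsf D\le d.$$
For large $C_1$ we obtain $\mathsf D\le\delta$, and Lemma 3 with $j=2$ gives $\mathsf M\le Cb^2$. ∎

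### A.2 Proof of Theorem 2

Since $0<p<1$, a nonzero row produces a nonzero input with positive probability. Since $R>0$, the quadratic $J(x,\cdot)$ is strongly convex. Its linear term is affine in $x$. The solution of (3) is therefore Lipschitz in $x$, with a constant independent of $\Phi$ and $U$.

Because $\mathsf M\ge1$, it suffices to treat small $\delta$. Then $Z\ne\emptyset$ by (7). Define
$$f(x)=\max_{g\in\bar G}\operatorname{dist}(gx,Z).$$
This function is $1$-Lipschitz and $\bar G$-invariant. Since the features in (2) are bounded, $|v_k|\le L_0f(X_k)$ for a constant $L_0$.

Let $\tau$ be a filling exponent and $\beta=1/(4\tau+8)$. For a small constant $\epsilon$, set
$$L=\lfloor\epsilon\delta^{-1}\log(1/\delta)\rfloor,\quad h=L^{1/2-\beta},\quad\rho=\sqrt L\log L,\quad T=\lceil L^{1/4}\rceil,\quad m=8N_r\delta L.$$
Choose $\epsilon$ so that $(1+L_0)^m\le L^{\beta/2}$ for all small $\delta$. For small $\delta$ we also have $(m+1)T\log L\le h/4$. By Lemma 2(i), the first $T$ powers of $\bar A$ are then $h/(4\rho)$-dense in $\bar G$.

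Suppose that $\mathsf M\le L/(2048N_r)$. Consider the following events in a window of $L$ blocks, re-indexed to start at $0$.

- (a) $|X_0|,|X_L|\le\sqrt L/16$.
- (b) At most $m$ blocks are active.
- (c) The first $T$ blocks are silent.
- (d) Throughout the window, $|\xi_k|\le\log L$ and $|S_k|\le\rho/2$.
- (e) $|S_L|>\sqrt L/4$.

Average over the position of the window. By (7), (8) and Gaussian tail bounds, the failure probabilities are at most $1/4$, $1/8$, $o(1)$, $o(1)$ and $1/4$. Some sample path in some window therefore satisfies all five.

We show by induction that $\sum_{i<k}|v_i|\le\sqrt L/8$ on this path for all $k\le L$. Assume it for some $k<L$, so that $|X_i|\le\rho$ for $i\le k$. Suppose block $k$ is active. Let $i\le k-T$ be the last index for which blocks $i,\dots,i+T-1$ are silent. It exists by (c).

For each $g\in\bar G$, one of $X_i,\dots,X_{i+T-1}$ is within $h/4+T\log L$ of $gX_i$. These states lie in $Z$, so $f(X_i)\le h$. The choice of $i$ and (b) give $k-i\le(m+1)T$. Each active block multiplies $f$ by at most $1+L_0$, and noise adds at most $\log L$ per block. Hence
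$$f(X_k)\le(1+L_0)^m\big(h+(m+1)T\log L\big)\le2L^{1/2-\beta/2}.$$
The same bound holds at earlier active blocks. Thus, for small $\delta$,
$$\sum_{i\le k}|v_i|\le2mL_0L^{1/2-\beta/2}\le\sqrt L/8,$$
which completes the induction.

By (4) and (a) we now have $|S_L|\le\sqrt L/4$, contradicting (e). Hence $\mathsf M>L/(2048N_r)$. ∎

### A.3 Proof of Theorem 3

We first construct a feedback law and then find a regularizer that produces it. The second task is an instance of inverse parametric convex programming [11], with the quadratic cost prescribed.

**Step 1: the law.** Let $b$ be large, and put
$$\phi(r)=\frac{\min\{(r-1)_+,\,4-r\}}{8d},\qquad\psi(r)=\min\{1,(2-|r-4|)_+\}.$$
For $r=|x|/b\le7$, define $\kappa(x)\in\mathbb R^{2d}$ by
$$\kappa_\ell(x)=\phi(r)\langle a_\ell,x\rangle\quad(\ell<d),\qquad\sum_{\ell=d}^{2d-1}\kappa_\ell(x)a_\ell=-\psi(r)x .$$
This is possible because any $d$ consecutive $a_\ell$ form a basis. For larger $x$, put $\kappa(x)=\kappa(Px)$, where $P$ projects onto the ball of radius $7b$.

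The map $\kappa$ vanishes for $|x|\le b$, is bounded by $Cb$, and has a Lipschitz constant independent of $b$. In block $k$ we transmit the $2d$ values $\kappa_\ell(X_k)$.

If $\psi(r)=0$, or if the last $d$ packets are lost, then
$$x+v=(I+\phi(r)\Sigma)x,\qquad\Sigma=\sum_{\ell<d}\nu_\ell a_\ell a_\ell^\top, \tag{13}$$
with $\phi(r)$ read as $7\phi(7)/r$ for $r>7$. Always $0\preceq\Sigma\preceq dI$. When the first $d$ packets arrive, $\Sigma\succeq cI$.

**Step 2: the mean square.** For $|x|\ge6b$, (13) shows that the control never increases the norm. With probability at least $p^d$ it decreases the norm by $cb$. Also $\mathbb E|z+\xi|^3\le|z|^3+C(|z|+1)$. Consequently, for all $x$,
$$\mathbb E_x|X_1|^3\le|x|^3-cb|x|^2+Cb^3 .$$
Summing gives $\overline{\mathbb E}|X_k|^2\le Cb^2$. The inputs are bounded by $Cb$, so $\mathsf M\le Cb^2$.

**Step 3: resets.** We claim that from any state with $b<|x|\le7b$, the chain reaches $\{|x|\le b/2\}$ within $C\log b$ blocks with probability at least $c$.

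First let $2\le r\le7$. While $r\notin[3,5]$, require that exactly the first $d$ packets arrive and that $|\xi_k|\le\sqrt b$. By (13), each such block moves $r$ toward $[3,5]$ by at least a constant. It cannot jump over the interval, since $r<3$ leads to a value below $4$, and $r>5$ to a value above $4$.

Once $r\in[3,5]$, require that exactly the last $d$ packets arrive, again with $|\xi_k|\le\sqrt b$. Then $|X_{k+1}|\le\sqrt b$. Only boundedly many blocks have been prescribed, so the probability is at least $c$.

Now let $1<r<2$. Put $f_k=|X_k|-b$, and let $\chi_k$ indicate that the first $d$ packets of block $k$ arrive. As long as $0<f_k<b$, (13) gives
$$f_{k+1}\ge(1+c\chi_k)f_k+\zeta_k ,$$
where $\zeta_k$ is the component of $\xi_k$ along $X_k+v_k$. The $\zeta_k$ are i.i.d. $\mathcal N(0,2d)$ and independent of the dropouts.

Put $\Pi_k=\prod_{i=1}^k(1+c\chi_i)$. The means $\mathbb E\Pi_k^{-1}$ decay geometrically. Thus $\sum_{i\ge1}|\zeta_i|/\Pi_i$ has finite mean, and it is independent of $\zeta_0$. With a probability $c'>0$ independent of $b$, the variable $\zeta_0$ exceeds this sum by at least $1$. On that event, induction gives $f_{k+1}\ge\Pi_k$ until $f$ reaches $b$.

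For $k=\lceil C\log b\rceil$ with $C$ large, $\mathbb P(\Pi_k\le b)\le c'/4$. The probability that some $|\xi_i|$ exceeds $b$ in this period tends to zero. With probability at least $c'/2$, the chain therefore enters $\{2\le r\le7\}$ in this period. The claim follows.

**Step 4: the duty cycle.** From $|x|\le b/2$, the chain stays in $\{|x|\le b\}$ for $cb^2$ blocks with probability at least $1/2$. By Step 3, each block with $b<|X_k|\le7b$ is therefore followed within $C\log b$ blocks, with probability at least $c$, by the start of a maximal sojourn in $\{|x|\le b\}$ of length at least $cb^2$.

Such sojourns start with frequency at most $C/b^2$, and each can be assigned to at most $C\log b$ blocks. Hence
$$\overline{\mathbb P}(b<|X_k|\le7b)\le Cb^{-2}\log b .$$
The expected one-step change of $(|x|-6b)_+$ is at most $-cb$ for $|x|>7b$. It is at most $Cb$ for $b<|x|\le7b$, and at most $C/b$ for $|x|\le b$. Summing gives the same bound for $\overline{\mathbb P}(|X_k|>7b)$.

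Thus $\mathsf D\le Cb^{-2}\log b$. The choice $b^2=C_1\delta^{-1}\log(2/\delta)$, with $C_1$ large, gives the asserted bounds.

**Step 5: the regularizer.** Consider the linear space of plans indexed by $(\eta,s)\in\mathbb R^{2d}\times\mathbb R^d$ as follows. The first $2d$ inputs are the constants $\eta_\ell$, and the last $d$ inputs solve
$$\sum_{\ell=2d}^{3d-1}u_\ell a_\ell=s-\sum_{\ell<2d}\nu_\ell\eta_\ell a_\ell .$$
These inputs are affine in past dropouts, so the plans have the form (2). Set $\Phi=\infty$ off this space.

The predicted value of $A^{-N}x_N$ is $x+s$ plus noise. Hence
$$J=q_f|x+s|^2+J_0(x,\eta,s)+\text{const},$$
where $J_0$ is a non-negative quadratic form independent of $q_f$. Collect the terms that are bilinear in $x$ and the plan. Up to terms depending only on $x$, this gives
$$J/q_f=2\langle x,\tilde s\rangle+\mathcal H(F),$$
where $\tilde s$ equals $s$ plus $q_f^{-1}$ times a fixed linear function of $(\eta,s)$. For large $q_f$ we may use $F=(\eta,\tilde s)$ as coordinates. The quadratic form $\mathcal H$ is non-negative and converges to $|\tilde s|^2$ as $q_f\to\infty$.

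For $|y|\le7b$, put $F^y=(\kappa(y),-y/2)$. Fix $q_f$, independently of $b$, so large that
$$\mathcal H(F^y-F^{y'})\le|y-y'|^2/2 .$$
The functions
$$\mathcal L_y(F)=-2\langle y,\tilde s\rangle-\tfrac12|y|^2-\mathcal H(F)+\mathcal H(F-F^y)$$
are affine in $F$, and
$$\mathcal L_{y'}(F^y)-\mathcal L_y(F^y)=\mathcal H(F^y-F^{y'})-\tfrac12|y-y'|^2\le0. \tag{14}$$
Define $\Phi=q_f\sup_{|y|\le7b}\mathcal L_y$ where $|\tilde s|\le7b/2$, and $\Phi=\infty$ elsewhere. This function is convex and lower semicontinuous. Since $\mathcal L_0=0$ and $F^0=0$, we have $\Phi\ge0$, and (14) gives $\Phi(0)=0$.

Given $x$, let $y=Px$. Wherever $\Phi$ is finite,
$$2\langle x,\tilde s\rangle+\mathcal H(F)+\frac{\Phi(F)}{q_f}\ \ge\ 2\langle x-y,\tilde s\rangle-\tfrac12|y|^2\ \ge\ -\langle x-y,y\rangle-\tfrac12|y|^2 .$$
By (14), equality holds at $F^y$. This plan has inputs bounded by $Cb$, so it is admissible when $U\ge Cb$. By the strong convexity shown in A.2, it is the unique solution of (3). Its executed rows are $\kappa(x)$. ∎

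### A.4 Proofs of Lemma 1 and Theorem 4

**Proof of Lemma 1.** The solution of (3) is unique. Thus $z\in Z$ exactly when $J(z,F)-J(z,0)+\Phi(F)\ge0$ for all admissible $F$. Each of these inequalities is affine in $z$, so $Z$ is closed and convex.

Let $F$ be optimal at $x$. Write $\partial_\ell$ for the derivative of $J$ in the direction that has $F_\ell$ in row $\ell$ and zeros elsewhere. Shrinking that row preserves admissibility, and $\Phi_\ell(tF_\ell)\le t\Phi_\ell(F_\ell)$ for $0\le t\le1$. Optimality at $x$ and at $z$ therefore gives
$$\partial_\ell J(x,F)+\Phi_\ell(F_\ell)\le0\le\partial_\ell J(z,0)+\Phi_\ell(F_\ell).$$

Under both protocols, $u^a_\ell$ is linear in $F_\ell$ and involves no other row. Put $e_k=x-z+\sum_{i<k}u_i^aa_i$. Let $q_k=q$ for $k<N$, and $q_N=q_f$. When the two derivatives are subtracted, the additive noise cancels. Orthogonality of $A$ leaves
$$\sum_{k>\ell}q_k\,\mathbb E\langle e_k,e_{\ell+1}-e_\ell\rangle+R\,\mathbb E(u_\ell^a)^2\le0 .$$
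Summing over the rows from $\ell$ onward gives $\sum_{k>\ell}q_k\mathbb E\langle e_k,e_k-e_\ell\rangle\le0$.

Since $q_N>0$, some $k>\ell$ has $\mathbb E\langle e_k,e_k-e_\ell\rangle\le0$. Equivalently,
$$\mathbb E|e_k|^2+\mathbb E|e_k-e_\ell|^2\le\mathbb E|e_\ell|^2 .$$
Start at $\ell=0$ and repeat until $N$ is reached, which takes at most $N$ steps. Adding these inequalities and applying Cauchy–Schwarz gives
$$\mathbb E|e_N|^2+N^{-1}\mathbb E|e_N-e_0|^2\le|e_0|^2.\qquad∎$$

**Proof of Theorem 4.** We may assume $\mathsf M<\infty$, so $Z\ne\mathbb R^d$. Let $s_Z(e)=\sup_{z\in Z}\langle e,z\rangle\in[0,\infty]$, and define
$$H(x)=\max_{|e|=1,\ g\in\bar G}\big(\langle e,gx\rangle-s_Z(e)\big),\qquad K=\{H\le0\}.$$
The maximum is attained by upper semicontinuity. The function $H$ is finite, convex, $1$-Lipschitz and $\bar G$-invariant. It has a subgradient of unit length at every point, and $H(x)\le|x|$. The set $K$ is closed, convex and invariant, with $0\in K\subset Z$.

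**Step 1: one-block estimates.** For $h\ge1$, let $\varphi_h(t)=\frac12\big(t+\sqrt{t^2+h^2}\big)$. This function is increasing, convex and $1$-Lipschitz, and $0\le\varphi_h(t)\le t_++h$. Moreover $\varphi_h''\ge c/h$ on $[-2h,2h]$.

For some unit vector $e$ we have $H(X_1)\ge H(x)+\langle e,\xi_0\rangle-|v_0|$. Therefore
$$\mathbb E_x\varphi_h(H(X_1))\ge\varphi_h(H(x))-\mathbb E_x|v_0|+\frac ch\mathbf 1\{|H(x)|\le h\}. \tag{15}$$

Next, Lemma 1 and the inequality $2\langle v,\xi\rangle\le|v|^2/(2N)+2N|\xi|^2$ give
$$\mathbb E_x|X_1|^2\le|x|^2-\frac{\mathbb E_x|v_0|^2}{2N}+C, \tag{16}$$
$$\mathbb E_x\operatorname{dist}(X_1,K)^2\le\operatorname{dist}(x,K)^2-\frac{\mathbb E_x|v_0|^2}{2N}+\frac C{(1+H(x)_-)^2}. \tag{17}$$
For (16), take $z=0$. For (17) with $H(x)\ge-1$, take $z$ to be the projection of $x$ onto $K$. If $H(x)<-1$, then $v_0=0$ and $\operatorname{dist}(X_1,K)\le|\xi_0|\mathbf 1\{|\xi_0|>|H(x)|\}$, which also gives (17).

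Finally, let $s,\rho>0$, and put $T=T(s)$ and $h=C_0(s^2\rho+\sqrt T)$ with $C_0=2N^2+\sqrt{8Nd}$. We claim that
$$H(x)>h,\ |x|\le\rho\quad\Longrightarrow\quad\mathbb P_x(X_k\notin Z\text{ for some }k<T)\ge\tfrac12 . \tag{18}$$
Take $(e,g)$ attaining $H(x)$. By Lemma 2, some $k<T$ satisfies
$$\langle e,\bar A^kx\rangle-s_Z(e)>h-N^2s^2\rho\ge h/2.$$
If the earlier blocks are silent, then $X_k=\bar A^k(x+S_k)$. Since $\mathbb P(|S_k|\le h/2)\ge1/2$, (18) follows.

**Step 2: parameters.** Put $\vartheta=s^2+\delta T$. We shall prove
$$\mathsf M\ge\frac c{p\delta\vartheta}. \tag{19}$$
The choice $s=\delta^{1/(\tau+2)}$ then gives the first term of the theorem, and Theorem 1(i) gives the second.

We choose a large constant $\Lambda\ge1$, then a small constant $\epsilon\le1$, and then a small constant $\vartheta_0\le\sqrt\epsilon$. For $\vartheta>\vartheta_0$, Theorem 1(i) already gives (19). Assume $\vartheta\le\vartheta_0$, and set
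$$L=\lfloor\epsilon/(p\delta\vartheta)\rfloor,\qquad\rho=\Lambda\sqrt L .$$
Then $T\le L$, and
$$h\sqrt{p\delta}\le2C_0\Lambda\sqrt\vartheta,\qquad p\delta h\sqrt L\le2C_0\Lambda\sqrt\epsilon,\qquad p\delta^2TL\le\epsilon. \tag{20}$$
We may assume $\mathsf M\le L/(8N)$, since otherwise (19) holds.

**Step 3: a good starting point.** By (16), $\overline{\mathbb E}|v_k|^2\le C$ and $\mathbb E|X_k|=O(\sqrt k)$. Cauchy–Schwarz and (7) give $\overline{\mathbb E}|v_k|\le C\sqrt{p\delta}$. Summing (15), we obtain
$$\overline{\mathbb P}(|H(X_k)|\le h)\le Ch\sqrt{p\delta}.$$
By (18) and (7),
$$\overline{\mathbb P}(H(X_k)>h,\ |X_k|\le\rho)\le2NT\delta .$$
Both bounds are at most $1/8$ for small $\vartheta_0$.

Let $\mathcal A(x)$ be the expected number of active blocks among the first $2L$, starting from $x$. By (7) and Markov's inequality, each of
$$|x|^2\le L,\qquad\mathcal A(x)\le16NL\delta,\qquad\mathbb E_x|X_L|^2\le8N\mathsf M \tag{21}$$
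fails at $x=X_k$ with $\overline{\mathbb P}$-probability at most $1/8$. The five exceptional probabilities sum to less than one. Hence some $x\in K$ satisfies (21). We start the chain there.

**Step 4: the total displacement is small.** Let $\sigma$ be the minimum of $L$ and the first $k$ with $|X_k|>\rho$. By (16), $\mathbb E|X_\sigma|^2\le CL$. Choose $\Lambda$ so that $\mathbb P(\sigma<L)\le1/4$. Put
$$D_i=\mathbb E\sum_{k<\sigma}|v_k|^i,\qquad i=1,2.$$
For every $h'\ge1$,
$$\mathbb E\sum_{k<\sigma}\mathbf 1\{|H(X_k)|\le h'\}\le Ch'(D_1+\sqrt L).$$
This follows by summing (15) if $h'\le\sqrt L$, and it is trivial otherwise. By (18),
$$\mathbb E\sum_{k<\sigma}\mathbf 1\{H(X_k)>h\}\le2T\mathcal A(x).$$
We also have
$$(1+H_-)^{-2}\le\mathbf 1\{H>h\}+\sum_{j\ge0}4^{-j}\mathbf 1\{|H|\le2^{j+1}h\}.$$
Summing (17) from $x\in K$ therefore gives
$$D_2\le C\big(h(D_1+\sqrt L)+TL\delta\big).$$

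By Cauchy–Schwarz and (7), $D_1^2\le Np\,\mathcal A(x)D_2$. Put $z=D_1/\sqrt L$. From (20) and (21),
$$z^2\le C\big(\Lambda\sqrt\epsilon\,(z+1)+\epsilon\big).$$
For small $\epsilon$ this forces $z\le1/32$.

Each of the events
$$\sigma=L,\qquad\sum_{k<\sigma}|v_k|\le\sqrt L/8,\qquad|x+S_L|>\sqrt L/4$$
now has probability at least $3/4$. On their intersection, $|X_L|\ge\sqrt L/8$. Thus $8N\mathsf M\ge L/256$ by (21), which proves (19). ∎

### A.5 Proof of Theorem 5

We show that the state cannot concentrate much more than a uniform distribution on $K:=K_0$, and then estimate a volume. The comparison with a diffusion follows Tanaka's argument [13], as used for projected random walks in [14]. We apply it at successively smaller scales.

**Step 1: parameters.** Let $\Gamma$ be the expression in parentheses in the theorem. For a small constant $\alpha$ and a large constant $b_0$, put
$$b=\max\{b_0,\Gamma^{(1+\varepsilon)/2}\},\qquad h=b^{1-5\alpha}\delta^{2/(n+2)}.$$
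Then $\delta\ge b^{-2}$, and
$$ph^2(h/b)^{n/2}\ge\frac{b^{2-5\alpha(n+4)/2}}\Gamma,\qquad pUh(h/b)^{n/2}\ge\frac{b^{1-5\alpha(n+2)/2}}{\sqrt\Gamma}.$$
Choose $\alpha<1/10$, depending on $\varepsilon$ and $n$, so that both right-hand sides are at least $b^\alpha$. In particular $1\le h\le b$. Lemma 3, applied with $b$ in place of $h$, gives $\mathsf M\le Cb^2$. It remains to prove $\mathsf D\le\delta$.

Call a quantity *negligible* if it is $O(b^{-j})$ for every $j$, uniformly in $p,U,\delta$. Since $n+\alpha$ is a filling exponent, the hypothesis of Lemma 3 holds for each fixed $j$ once $b$ is large. With $h_1=b^\alpha h$, it follows that
$$\overline{\mathbb P}\big(\operatorname{dist}(x_t,K)>h_1\big)\text{ is negligible}. \tag{22}$$

**Step 2: comparison with a diffusion.** Let $V=\frac12\operatorname{dist}(\cdot,K)^2$. Its gradient is $1$-Lipschitz, and $\langle y-z,\nabla V(y)\rangle\ge0$ for all $z\in K$. Fix $\rho\in[h_1,b]$ and $t_1=\lceil\rho^2\rceil$.

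Restart the clock at an arbitrary time, and use the notation of Lemma 3. Extend the sums $S_i$ to a Brownian motion by independent bridges, and solve
$$dY_s=-\nabla V(Y_s)\,ds+dS_s,\qquad Y_0=y_0 .$$
We claim that
$$|y_{t_1}-Y_{t_1}|\le\rho':=b^\alpha\sqrt{h_1\rho}, \tag{23}$$
except with a probability that is negligible on average over the starting time.

By (22) and Gaussian tails, we may assume that all $y_i$ with $i\le t_1$ are within $h_1$ of $K$, and that $S$ oscillates by at most $b^\alpha$ on each unit interval. The interpolation
$$y(s)=y_i+\tilde v_i+S_s-S_i,\qquad i<s\le i+1,$$
then stays within $2h_1$ of $K$. The noiseless flow of $-\nabla V$ multiplies the distance to $K$ by $e^{-s}$. Gronwall's inequality on each unit interval therefore gives $\operatorname{dist}(Y_s,K)\le Ch_1$.

Let $z$ be the projection of $y_0$ onto $K_\rho$. By (9), $|y_0-z|\le C\rho$. Apply (10) and (11) with $\rho$ in place of $h$. They bound every moment of $\rho^{-1}\sum_{i<t_1}|\tilde v_i|$ by a constant.

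The ball of radius $\rho$ about $z$ lies in $K$, so $\langle Y-z,\nabla V(Y)\rangle\ge\rho|\nabla V(Y)|$. Itô's formula gives
$$|Y_t-z|^2+2\rho\int_0^t|\nabla V(Y_s)|\,ds\le|y_0-z|^2+2\int_0^t\langle Y_s-z,dS_s\rangle+td .$$
The argument for (11) then bounds every moment of $\rho^{-1}\int_0^{t_1}|\nabla V(Y_s)|\,ds$. Outside a negligible event, both $\sum|\tilde v_i|$ and $\int|\nabla V|$ are thus at most $b^\alpha\rho$.

The noise cancels in $y(s)-Y_s$. The law (5) satisfies $\langle y_i+\tilde v_i-z',\tilde v_i\rangle\le0$ for all $z'\in K$. Hence a jump increases $|y-Y|^2$ by at most $2\operatorname{dist}(Y_i,K)|\tilde v_i|$. Between jumps, its derivative is
$$2\langle y-Y,\nabla V(Y)\rangle\le2\operatorname{dist}(y,K)|\nabla V(Y)|.$$
Thus $|y_{t_1}-Y_{t_1}|^2\le Ch_1b^\alpha\rho$, which proves (23) for large $b$.

**Step 3: descent through scales.** The diffusion has the invariant probability measure $\pi\propto e^{-2V}dy$, which is also invariant under $A$. Its normalizing constant is of order $b^d$.

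We use Wang's Harnack inequality [15]. For convex $V$, the semigroup $P_t$ of this diffusion satisfies
$$(P_tf(x))^r\le P_t(f^r)(x')\exp\Big(\frac{r|x-x'|^2}{2(r-1)t}\Big) \tag{24}$$
for $r>1$ and bounded Borel $f\ge0$. The statement for smooth $V$ extends to our $V$ by mollification.

Fix $\beta=1-\alpha/8$ and $1<r<1/\beta$. Write $E^\rho$ for the closed $\rho$-neighbourhood of a set $E$. Call a scale $\rho$ *good* if, uniformly over Borel sets $E$,
$$\overline{\mathbb P}(x_t\in E)\le C\pi(E^\rho)^\beta+\text{negligible}.$$

The scale $b$ is good. If $E$ contains no point within $h_1$ of $K$, use (22). Otherwise $E^b$ contains $z+\frac{c_0}4(K-z)$ for some $z\in K$, so $\pi(E^b)\ge c$.

Suppose that $\rho\in[h_1,b]$ is good. Given $E$, let
$$f(x)=\mathbb P_x(A^{t_1}Y_{t_1}\in E^{\rho'}).$$
By invariance, $\int f\,d\pi=\pi(E^{\rho'})$. By (24), $\{f>s\}^\rho\subset\{f\ge cs^r\}$. This set has $\pi$-measure at most $Cs^{-r}\pi(E^{\rho'})$. Using (23) and the reverse Fatou lemma, and omitting negligible terms, we obtain
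$$\overline{\mathbb P}(x_t\in E)\le\int_0^1\overline{\mathbb P}(f(x_t)>s)\,ds\le C\pi(E^{\rho'})^\beta\int_0^1s^{-r\beta}\,ds .$$
The last integral is finite, so $\rho'$ is good.

With $h_2=b^{3\alpha}h\le b$, the recursion is $\rho'=\sqrt{h_2\rho}$. After $\lceil\log_2(1/\alpha)\rceil$ steps from $b$, we reach a good scale satisfying
$$b^{3\alpha}\le\rho\le b^{4\alpha}h.$$

**Step 4: the volume of the active region.** Take $E=\{|\langle a,x\rangle|>b\}$, so that $\mathsf D=\overline{\mathbb P}(x_t\in E)$. The $\pi$-measure of $\{\operatorname{dist}(\cdot,K)>\rho\}$ is negligible. Up to sign, every remaining point of $E^\rho$ satisfies
$$b-\rho\le\langle a,x\rangle\le|x|_G\le b+\rho .$$

Let $\Omega$ be an element of the Lie algebra of $G$ with $\|\Omega\|=1$. Since $\langle a,e^{\pm s\Omega}x\rangle\le b+\rho$, Taylor's formula gives
$$s|\langle\Omega a,x\rangle|\le2\rho+s^2|x|/2 .$$
Taking $s=\sqrt{\rho/b}$ yields $|\langle\Omega a,x\rangle|\le C\sqrt{\rho b}$.

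The map $\Omega\mapsto\Omega a$ is injective, because $\Omega$ commutes with $A$ and $a$ is a cyclic vector. Its image is orthogonal to $a$, because $\Omega$ is skew-symmetric. For each sign, the region therefore lies in a box with one side of order $\rho$, with $n$ sides of order $\sqrt{\rho b}$, and with the remaining sides of order $b$. Hence
$$\pi(E^\rho)\le C(\rho/b)^{1+n/2}\le Cb^{-\alpha}\delta .$$
Since $\rho$ is good and $\delta\ge b^{-2}$,
$$\mathsf D\le Cb^{-\alpha\beta}\delta^\beta+Cb^{-3}\le C\big(b^{-\alpha/2}+b^{-1}\big)\delta .$$
This is at most $\delta$ when $b_0$ is large. ∎
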